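\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Ws}{\mathcal{W}_{\mathrm{sym}}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\e}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{A Square Root Barrier for Uniform Atomic Norm Recovery with Analytic Curves of Atoms}
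\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many linear measurements atomic norm minimization needs in order to recover all $s$-sparse signals exactly when the atoms depend on a continuous parameter. Suppose that the atomic set is a compact subanalytic set of dimension one and contains an analytic arc spanning $D$ dimensions. We prove that every sensing map needs more than $\sqrt D-3/2$ measurements already for $s=2$, although $8$ generic measurements determine these signals. For $s\ge2$, the strong null space property requires at least $\min\{D,s\sqrt D/15\}$ measurements, and with fewer, exact recovery fails for almost every sensing map. The exponent $1/2$ is optimal for $s=2$: we construct finite unions of curves for which $O(\sqrt D)$ measurements give the strong null space property. We also prove a polynomial lower bound for atoms with several parameters, under a nondegeneracy condition on their derivatives. For Fourier atoms on a torus of any dimension, only an injective map recovers all $2$-sparse signals.
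\end{abstract}

\section{Introduction}
An \emph{atomic set} is a compact set $\Wc$ that spans $\R^d$. Its \emph{atomic norm} $\|\cdot\|_\Wc$ is the norm whose unit ball is the convex hull of $\Ws=\Wc\cup(-\Wc)$, see \cite{C12}. Let $\Sigma_{\Wc,s}$ be the set of linear combinations of at most $s$ atoms. Given a linear map $\Ac:\R^d\to\R^m$, one tries to recover $z_0\in\Sigma_{\Wc,s}$ by solving
\begin{equation}\label{equ:P}\tag{$\mathrm{P}_\Wc$}
\min_{z\in\R^d}\|z\|_\Wc\quad\text{subject to}\quad \Ac z=\Ac z_0 .
\end{equation}

Chen \cite{Ch22} developed a theory of this program for arbitrary $\Wc$. By \cite[Theorem 2.2]{Ch22}, every $z_0\in\Sigma_{\Wc,s}$ is the unique solution of \eqref{equ:P} if and only if $\Ac$ has the \emph{null space property} ($\Wc$-$s$-NSP)
\begin{equation}\label{equ:nsp}
\|v+h\|_\Wc>\|v\|_\Wc\qquad\text{for all }v\in\Sigma_{\Wc,s},\ h\in\Nc(\Ac)\setminus\{0\}.
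\end{equation}
By \cite[Theorem 2.9]{Ch22}, recovery is also stable and robust under the \emph{strong null space property} ($\Wc$-$s$-SNSP), which asks for some $c>0$ with
\begin{equation}\label{equ:snsp}
\|v+h\|_\Wc\ge\|v\|_\Wc+c\|h\|_2\qquad\text{for all }v\in\Sigma_{\Wc,s},\ h\in\Nc(\Ac).
\end{equation}

The reach of this theory depends on how small $m$ can be in \eqref{equ:nsp} and \eqref{equ:snsp}. For $N$ atoms satisfying an evenness condition, \cite[Theorem 3.4]{Ch22} gives a lower bound of order $s\ln(N/s)$. Infinite atomic sets are left out of that result, and they are the subject of this paper. We work with the following class.

\begin{definition}\label{def:tame}
Let $p\ge1$. We call $\Wc$ a \emph{$p$-parameter atomic set} if it is subanalytic of dimension at most $p$. A \emph{patch} is a real analytic map $w:U\to\R^d$ on a connected open set $U\subset\R^p$, and it is a \emph{patch of $\Wc$} if $w(U)\subset\Wc$. When $p=1$ we set
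$$D(\Wc):=\max\{\dim\spn w(U): w\text{ is a patch of }\Wc\}.$$
\end{definition}

This class contains the compact semialgebraic atomic sets of dimension at most $p$. It also contains those that are finite unions of images of $[0,1]^p$ under maps analytic near the cube. For all of them the cone $\Sigma_{\Wc,2s}$ has dimension at most $2s(p+1)$, so $2s(p+1)$ generic measurements determine every signal in $\Sigma_{\Wc,s}$. Experience with sparse vectors and low rank matrices suggests that \eqref{equ:P} should lose at most a logarithmic factor. We will show that for every analytic curve of atoms it loses a power of the dimension.

\subsection{Notations}
The null space of $\Ac$ is $\Nc(\Ac)$, and we identify $\Ac$ with its $m\times d$ matrix. The unit ball of the dual norm is
$$B^\circ:=\{y\in\R^d:\langle y,\omega\rangle\le1\text{ for all }\omega\in\Ws\}.$$
The gauge of $\conv(S)$ is $g_S$. The dimension and codimension of a convex set are those of its affine hull. For a patch $w$ and $l\ge0$ we write
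$$j_l(w):=\max_{t\in U}\dim\spn\{\partial^\gamma w(t):|\gamma|\le l\}.$$
By analyticity the maximum is attained on a dense subset of $U$, and $j_l(w)=\dim\spn w(U)$ for large $l$. We say that $w$ has \emph{order $L$} if $j_L(w)=\binom{L+p}{p}$, that is, if its derivatives of order at most $L$ are linearly independent at some point.

\subsection{Examples}
\begin{example}[Sampled Kernels]\label{exa:kernel}
Let $\varphi_1,\dots,\varphi_d$ be linearly independent functions that are analytic near a compact interval $I$, and let $\Wc=\{(\varphi_1(t),\dots,\varphi_d(t)):t\in I\}$. Then $D(\Wc)=d$. This covers deconvolution with an analytic kernel, sums of decaying exponentials, and moment problems. Multiplying the atoms by a positive analytic weight does not change $D(\Wc)$. Neither does adding finitely many further arcs, such as derivatives of the atoms.
\end{example}

\begin{example}[Block Sparsity]
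If $\Wc$ is a union of unit circles in orthogonal planes, then $D(\Wc)=2$ and logarithmic sampling rates hold. So our bounds have to involve $D(\Wc)$ rather than $d$.
\end{example}

\begin{example}[Several Parameters]
The moment map $w(t)=(t^\gamma)_{|\gamma|\le L}$ on $[0,1]^p$ has order $L$, with $d=\binom{L+p}p$. In contrast, the unit rank one $n\times n$ matrices, $n\ge2$, have $p=2n-2$ and no patch of order $2$.
\end{example}

\begin{example}[Fourier Atoms]\label{exa:fourier}
Let $\Lambda=-\Lambda\subset\Z^p$ have $d$ elements. Let the coordinates of $w(t)$ form a basis of the real trigonometric polynomials with frequencies in $\Lambda$, and put $\Wc_\Lambda=\{w(t):t\in\R^p\}$. Complex atoms $(e^{\ii(\theta+\langle\lambda,t\rangle)})_{\lambda\in\Lambda_0}$ with a free phase $\theta$, as in \cite{TBSR13}, correspond to $\Lambda=\pm(\{1\}\times\Lambda_0)$.
\end{example}

\subsection{Contributions and Organizations}
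Our first contribution is a pair of lower bounds for all $1$-parameter atomic sets. Write $D=D(\Wc)$. Theorem \ref{thm:exact} shows that $\Wc$-$2$-NSP forces $(m+1)(m+2)\ge D$, however the sensing map is designed. Theorem \ref{thm:main} shows that if $s\ge2$ and
$$m<\min\Big\{D,\ \frac{s\sqrt D}{15}\Big\},$$
then no map has $\Wc$-$s$-SNSP and almost no map has $\Wc$-$s$-NSP. In Example \ref{exa:kernel}, even $d-1$ Gaussian measurements therefore fail with probability one when $s\ge15\sqrt d$. Theorem \ref{thm:multi} gives bounds of order $\sqrt{L/p}$ for $p$-parameter sets with a patch of order $L$.

Our second contribution shows that the square root is the right exponent for $s=2$. Theorem \ref{thm:sharp} constructs finite unions of curves for which $O(\sqrt D)$ measurements give $\Wc$-$2$-SNSP. So the smallest number of measurements that recovers all $2$-sparse signals, over all $1$-parameter atomic sets with $D(\Wc)\ge D$, is of order exactly $\sqrt D$. Particular atomic sets can be much worse: by Theorem \ref{thm:fourier}, Fourier atoms allow no compression at all.

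Positive results for continuous dictionaries usually assume that the active atoms are well separated \cite{CF14,TBSR13}. Some separation is known to be necessary for identifying the \emph{atoms and coefficients} of a signed combination \cite{DP15,T15,FD18}. The reason, which is also our starting point, is that the difference of two nearby atoms has small atomic norm and hence a cheaper decomposition. This does not decide whether the \emph{signal} is recovered, a distinction emphasized in \cite{CWW14,MBKW}. For example, nuclear norm minimization recovers the difference of two nearby rank one matrices from few measurements, through its singular value decomposition. If any $d$ atoms are linearly independent, a second decomposition must be long and a lower bound is immediate. Our bounds need no such hypothesis. They concern exact and uniform recovery by \eqref{equ:P}, so they do not conflict with results for separated signals or for other norms, such as the Hankel nuclear norm in \cite{CQXY16}.

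The main tool comes from web geometry. We view the cheaper decomposition of $w(t)-w(u)$ as a functional equation in $(t,u)$ and bound the span of its solutions. The model is Bol's quadratic bound on the rank of a planar web, together with Abel's method of removing unknown functions by differentiation; see \cite{PP15}. We need a version with variable coefficients and repeated foliations.

Section \ref{sec:web} proves this version, and Section \ref{sec:min} derives the lower bounds. Section \ref{sec:sharp} contains the matching construction. Section \ref{sec:fourier} treats Fourier atoms. Two technical lemmas are proved in the Appendix.

\section{Decompositions of Differences of Atoms}\label{sec:web}
Let $S$ be a compact subset of a Euclidean space, with $0$ in the interior of $\conv(S)$. We call $v=\sum_ja_j\omega_j$ an \emph{optimal decomposition} if $\omega_j\in S$, $a_j>0$ and $\sum_ja_j=g_S(v)$. For an atomic norm we take $S=\Ws$. The next lemma is standard.

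\begin{lemma}\label{lem:opt}
(a) Every $v$ has an optimal decomposition with linearly independent $\omega_j$.

(b) If $\Ac$ has $\Wc$-$s$-NSP and $\sum_ja_j\omega_j$ is an optimal decomposition of $v\in\Sigma_{\Wc,s}$, then $\Ac$ is injective on the span of the $\omega_j$.
\end{lemma}
\begin{proof}
(a) Optimal decompositions exist because $\conv(S)$ is compact. Take one with the fewest terms. A nontrivial relation $\sum b_j\omega_j=0$ can be signed so that $\sum b_j\ge0$. Replacing $a_j$ by $a_j-\e b_j$, with the largest $\e$ that keeps these numbers nonnegative, would remove a term.

(b) Suppose that $h=\sum b_j\omega_j\in\Nc(\Ac)\setminus\{0\}$, signed so that $\sum b_j\le0$. For small $\e>0$ we get $\|v+\e h\|_\Wc\le\sum(a_j+\e b_j)\le\|v\|_\Wc$, which contradicts \eqref{equ:nsp}.
\end{proof}

Thus successful recovery makes each difference of nearby atoms a combination of at most $m$ atoms with small coefficients. The following theorem says that this is very restrictive. The patch is not required to lie in $S$, which will matter in Section \ref{sec:min}.

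\begin{theorem}\label{thm:web}
Let $S\subset\R^d$ be a nonempty compact subanalytic set of dimension at most $p$, and let $w$ be a patch on $U\subset\R^p$. Suppose that there are a cube $B\subset U$, a constant $C$ and an integer $r$ such that for all $t,u\in B$ we can write
\begin{equation}\label{equ:rel}
w(t)-w(u)=\sum_{j=1}^ra_j\omega_j,\qquad\omega_j\in S,\qquad\sum_{j=1}^r|a_j|\le C\|t-u\|_2 .
\end{equation}
Then for every $l\ge0$,
\begin{equation}\label{equ:web}
j_l(w)\le(r+1)(r+2)\binom{l+r+p-1}{p-1}.
\end{equation}
In particular, $\dim\spn w(U)\le(r+1)(r+2)$ when $p=1$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:cell}, we may choose $a_j$ and $\omega_j$ as analytic functions of $(t,u)$ on a nonempty connected open set $\Omega\subset B\times B$, such that every nonempty fiber $\Omega_t=\{u:(t,u)\in\Omega\}$ is connected and has $t$ in its closure. Let $\K$ be the field of fractions of the ring of real analytic functions on $\Omega$. By a vector field we mean a $\K$-linear combination of the $2p$ partial derivatives $\partial_1,\dots,\partial_{2p}$.

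\emph{Step 1: grouping the terms.} Consider the $r+2$ terms of the identity
$$w(t)-w(u)-\sum_ja_j\omega_j=0$$
in $\K^d$. To each term we assign a $p$-dimensional space of vector fields that annihilate its vector factor. The term $w(t)$ receives the span of the $u$-derivatives, and $-w(u)$ receives the span of the $t$-derivatives. The Jacobian of $\omega_j:\Omega\to S$ has rank at most $p$, so its kernel over $\K$ has dimension at least $p$. The term $-a_j\omega_j$ receives any $p$-dimensional subspace of this kernel.

Put two terms in the same class if they receive the same space. For a class $\alpha$, let $\Xc_\alpha$ be this space, $\mu_\alpha$ the number of terms, and $G_\alpha$ their sum. Then
\begin{equation}\label{equ:sum}
\sum_\alpha G_\alpha=0,\qquad\sum_\alpha\mu_\alpha=r+2,
\end{equation}
and $\mu_\alpha\le r+1$ because there are at least two classes.

Let $\Fc^\alpha_n$ be the $\K$-span of the vectors $X_1\cdots X_iG_\alpha$ with $i\le n$ and $X_1,\dots,X_i\in\Xc_\alpha$. These derivatives act only on the scalar coefficients in $G_\alpha$, so $\dim\Fc_n^\alpha\le\mu_\alpha$. The sequence $\Fc^\alpha_n$ becomes constant as soon as two consecutive members agree. Hence it is constant for $n\ge\mu_\alpha-1$.

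\emph{Step 2: counting all derivatives.} Let
$$\Mc_n:=\spn_\K\{\partial^\gamma G_\alpha:|\gamma|\le n,\ \text{all }\alpha\},\qquad\Mc_{-1}:=0 .$$
We claim that
\begin{equation}\label{equ:M}
\dim_\K\Mc_n\le(r+1)(r+2)\binom{n+p-1}{p-1}.
\end{equation}
By the Leibniz rule, the partial derivatives induce commuting $\K$-linear maps $\Mc_n/\Mc_{n-1}\to\Mc_{n+1}/\Mc_n$. So $\bigoplus_n\Mc_n/\Mc_{n-1}$ is a graded module over the commutative polynomial ring $\Pc=\K[\partial_1,\dots,\partial_{2p}]$. It is generated in degree zero by the $G_\alpha$, and vector fields act as linear forms. The rest of this step takes place in this module.

Let $T_\alpha=\K[\Xc_\alpha]G_\alpha$. Its part of degree $n$ is a quotient of $\Fc^\alpha_n/\Fc^\alpha_{n-1}$. Therefore
$$\dim_\K T_\alpha\le\mu_\alpha,\qquad X^{\mu_\alpha}G_\alpha=0\quad\text{for all }X\in\Xc_\alpha .$$
Fix $\alpha$. For $\beta\ne\alpha$, the spaces $\Xc_\beta$ and $\Xc_\alpha$ are different and of equal dimension, so we can pick $X_\beta\in\Xc_\beta\setminus\Xc_\alpha$. The form
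$$Q=\prod_{\beta\ne\alpha}X_\beta^{\mu_\beta}$$
has degree at most $r+1$ and annihilates every $G_\beta$ with $\beta\ne\alpha$. By \eqref{equ:sum} it also annihilates $G_\alpha$. The ring $\Pc/(\Xc_\alpha)$ is a polynomial ring in $p$ variables, and $Q$ is nonzero in it because each factor is. So the part of $\Pc/(\Xc_\alpha,Q)$ of degree at most $n$ has dimension equal to the number of monomials in $p$ variables with degree in $(n-\deg Q,n]$. This number is at most $(r+1)\binom{n+p-1}{p-1}$.

List a homogeneous basis $e_1,e_2,\dots$ of $T_\alpha$ by nonincreasing degree. The submodules $\Pc e_1+\dots+\Pc e_i$ form a chain of at most $\mu_\alpha$ steps from $0$ to $\Pc G_\alpha$. Each successive quotient has one generator, of nonnegative degree, which is annihilated by $\Xc_\alpha$ and by $Q$. Hence the part of $\Pc G_\alpha$ of degree at most $n$ has dimension at most $\mu_\alpha(r+1)\binom{n+p-1}{p-1}$. Summing over $\alpha$ gives \eqref{equ:M}.

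\emph{Step 3: returning to $w$.} Let $0$ denote the class of the term $w(t)$. Since $S$ is bounded, the coefficient bound in \eqref{equ:rel} gives
$$G_0(t,u)\to w(t)\qquad\text{as }u\to t\text{ in }\Omega_t .$$
Fix $(t,u)\in\Omega$. If $y\in\R^d$ is orthogonal to all the vectors $\partial_u^\gamma G_0(t,u)$, then $\langle y,G_0(t,\cdot)\rangle$ vanishes on the connected set $\Omega_t$, and so $\langle y,w(t)\rangle=0$.

It follows that $w$, as an element of $\K^d$, lies in the $\K$-span of the $\partial_u^\gamma G_0$. Otherwise some vector with entries in $\K$ would be orthogonal to all of them and not to $w$. Clearing denominators and evaluating at a suitable point would contradict the previous paragraph. By Step 1, $w\in\Fc^0_{\mu_0-1}\subset\Mc_r$.

Thus $\partial^\gamma w\in\Mc_{l+r}$ for $|\gamma|\le l$. The rank of these vectors over $\K$ is $j_l(w)$, so \eqref{equ:web} follows from \eqref{equ:M}.
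\end{proof}

\section{Minimum Number of Measurements}\label{sec:min}
We begin with exact recovery by an arbitrary sensing map.

\begin{theorem}\label{thm:exact}
Let $\Wc$ be a $1$-parameter atomic set. If $\Ac:\R^d\to\R^m$ has $\Wc$-$2$-NSP, then
$$(m+1)(m+2)\ge D(\Wc).$$
In particular, $m>\sqrt{D(\Wc)}-3/2$.
\end{theorem}
\begin{proof}
Let $w$ be a patch of $\Wc$. By Lemma \ref{lem:opt}, each $w(t)-w(u)$ has an optimal decomposition with at most $m$ terms. Its coefficients sum to $\|w(t)-w(u)\|_\Wc$, which is at most $C|t-u|$ on a compact interval. Apply Theorem \ref{thm:web} with $S=\Ws$ and $r=m$.
\end{proof}

The main theorem says that a cost of this order is paid again for each further pair of atoms.

\begin{theorem}\label{thm:main}
Let $\Wc$ be a $1$-parameter atomic set with $D=D(\Wc)$. Let $s\ge2$ and
$$m<\min\Big\{D,\ \frac{s\sqrt D}{15}\Big\}.$$
Then the following hold.
\begin{enumerate}[(a)]
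\item No $m\times d$ matrix has $\Wc$-$s$-SNSP, for any constant $c>0$.
\item Lebesgue almost every $m\times d$ matrix fails $\Wc$-$s$-NSP.
\end{enumerate}
\end{theorem}

The proof takes place in the dual ball. An \emph{$s$-slice} is a set
$$Z=B^\circ\cap(y_0+E^\perp),$$
where $y_0\in B^\circ$ and $E$ is a linear subspace contained in $\Sigma_{\Wc,s}$. The ball $B^\circ$ itself is a $0$-slice. We first show that a slice of large codimension prevents recovery, and then use Theorem \ref{thm:web} repeatedly to produce one.

\begin{lemma}\label{lem:slice}
Suppose that an atomic set $\Wc$ has an $s$-slice $Z$ of codimension $k$ with $0\notin Z$. Then (a) and (b) of Theorem \ref{thm:main} hold for every $m<k$.
\end{lemma}
\begin{proof}
Suppose that $\Ac$ has $\Wc$-$s$-NSP. Then $E\cap\Nc(\Ac)=\{0\}$, and \eqref{equ:snsp} holds with some $c\ge0$. For $\xi\in\Nc(\Ac)$ with $\|\xi\|_2\le c$, define a functional on $E\oplus\Nc(\Ac)$ by
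$$v+h\mapsto\langle y_0,v\rangle+\langle\xi,h\rangle .$$
Its value is at most $\|v\|_\Wc+c\|h\|_2\le\|v+h\|_\Wc$. By the Hahn--Banach theorem it extends to some $y\in B^\circ$. This $y$ lies in $Z$, and its orthogonal projection onto $\Nc(\Ac)$ is $\xi$.

If $c>0$, the projection of $Z$ contains a ball of $\Nc(\Ac)$. Hence $d-k\ge d-m$, which proves (a).

In general, the choice $\xi=0$ shows that the row space of $\Ac$ contains a nonzero vector of $\spn Z$. This fixed subspace has dimension at most $d-k+1\le d-m$. The row space of almost every $m\times d$ matrix meets it only at $0$, which proves (b).
\end{proof}

\begin{lemma}\label{lem:step}
Let $w$ be a patch of a $p$-parameter atomic set $\Wc$, and let $Z$ be an $s$-slice of codimension $k<j_l(w)$. Then some face of $Z$ is an $(s+2)$-slice of codimension $k+r$, where $r\ge1$ and
\begin{equation}\label{equ:step}
j_l(w)-k\le6r^2\binom{l+r+p-1}{p-1}.
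\end{equation}
\end{lemma}
\begin{proof}
For $v\in\Sigma_{\Wc,2}$, let $Z_v$ be the face of $Z$ on which $\langle\cdot,v\rangle$ is maximal. It is an $(s+2)$-slice, with $E+\R v$ in place of $E$. Let $r$ be the largest value of $\dim Z-\dim Z_v$. Since $\dim Z>0$ and $\Wc$ spans $\R^d$, we have $r\ge1$.

Take $y_0$ in the relative interior of $Z$. Let $Y=\spn(Z-y_0)$, and let $P$ be the orthogonal projection onto $Y$. Then
$$Z-y_0=\{y\in Y:\langle y,P\omega\rangle\le1-\langle y_0,\omega\rangle\text{ for all }\omega\in\Ws\}.$$
This set contains a ball of $Y$ of some radius $\e>0$ around $0$. Hence $\e\|P\omega\|_2\le1-\langle y_0,\omega\rangle$ for all $\omega\in\Ws$. So the closure $S$ of
$$\Big\{\frac{P\omega}{1-\langle y_0,\omega\rangle}:\omega\in\Ws,\ \langle y_0,\omega\rangle<1\Big\}$$
is compact, and $Z-y_0$ is the polar of $S$ in $Y$. By the facts recalled in the Appendix, $S$ is subanalytic of dimension at most $p$. Since $Z$ is bounded, $0$ is interior to $\conv(S)$ in $Y$, and $g_S$ is the support function of $Z-y_0$.

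Let $v=w(t)-w(u)$. By Lemma \ref{lem:opt}(a), $Pv$ has an optimal decomposition $\sum_ja_j\sigma_j$ with linearly independent $\sigma_j\in S$. For $y\in Z_v-y_0$ we have
$$\sum_ja_j\langle y,\sigma_j\rangle=g_S(Pv)=\sum_ja_j,\qquad\langle y,\sigma_j\rangle\le1 .$$
Thus $\langle y,\sigma_j\rangle=1$ for every $j$. These equations are independent on $Y$, so there are at most $r$ of them. Moreover $g_S(Pv)\le C\|t-u\|_2$ on a compact cube. Therefore Theorem \ref{thm:web} applies to $S$ and the patch $Pw$. Finally, $j_l(Pw)\ge j_l(w)-k$ and $(r+1)(r+2)\le6r^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose a patch $w$ of $\Wc$ and $l$ with $j_l(w)=D$. Starting from $B^\circ$, apply Lemma \ref{lem:step} for $n=\lfloor s/2\rfloor\ge s/3$ steps, and stop early if the codimension reaches $D$. The result is an $s$-slice. It lies in a proper face of $B^\circ$, so it does not contain $0$.

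If its codimension is at least $D$, we conclude by Lemma \ref{lem:slice}. Otherwise let $k_i$ be the codimension after $i$ steps and put $x_i=\sqrt{D-k_i}\ge1$. By \eqref{equ:step} with $p=1$,
$$x_{i+1}^2\le x_i^2-\frac{x_i}{\sqrt6}\le\Big(x_i-\frac15\Big)^2 .$$
Hence $x_n\le\sqrt D-s/15$, and
$$k_n=D-x_n^2\ge D-\sqrt D\,x_n\ge\frac{s\sqrt D}{15}.$$
Lemma \ref{lem:slice} applies again.
\end{proof}

\begin{corollary}\label{cor:none}
Let $\Wc$ be a $1$-parameter atomic set with $D(\Wc)=d$, and let $s\ge15\sqrt d$. Then only injective maps have $\Wc$-$s$-SNSP. If $\Ac$ is a random matrix with a density and at most $d-1$ rows, then almost surely \eqref{equ:P} fails to recover some signal in $\Sigma_{\Wc,s}$.
\end{corollary}

\begin{remark}
The other two stability results of \cite{Ch22}, Theorems 2.6 and 2.7, assume that $\Wc$ is $s$-splittable with constant $\beta$ and that $\Ac$ has a stable or robust null space property with constant $\rho<\beta$. For $v\in\Sigma_{\Wc,s}$ and $h\in\Nc(\Ac)$, these hypotheses give
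$$\|v+h\|_\Wc\ge\|v\|_\Wc+\frac{\beta-\rho}{1+\rho}\|h\|_\Wc .$$
So they imply $\Wc$-$s$-SNSP, and Theorem \ref{thm:main}(a) limits all three results.
\end{remark}

The same proofs apply to several parameters.

\begin{theorem}\label{thm:multi}
Let $\Wc$ be a $p$-parameter atomic set with a patch of order $L$. If $\Ac$ has $\Wc$-$2$-NSP, then $m\ge\frac16\sqrt{L/p}$. Moreover, (a) and (b) of Theorem \ref{thm:main} hold whenever $s\ge2$ and
$$m<\min\Big\{\frac12\binom{L+p}p,\ \frac s{18}\sqrt{\frac Lp}\Big\}.$$
\end{theorem}
\begin{proof}
Put $J=\binom{L+p}p$. We claim that for an integer $r\ge1$,
\begin{equation}\label{equ:imp}
\frac J2\le6r^2\binom{L+r+p-1}{p-1}\quad\Longrightarrow\quad r\ge\frac16\sqrt{\frac Lp}.
\end{equation}
We may assume $r\le\sqrt{L/p}$. Then $pr\le pr^2\le L$, and
$$\binom{L+r+p-1}{p-1}\le\Big(1+\frac rL\Big)^{p-1}\binom{L+p-1}{p-1}\le\frac{ep}{L}J .$$
So the hypothesis of \eqref{equ:imp} gives $r^2\ge L/(12ep)\ge L/(36p)$.

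Under $\Wc$-$2$-NSP we have $m\ge1$, and Theorem \ref{thm:web} applies with $r=m$ as in the proof of Theorem \ref{thm:exact}. The first assertion follows from \eqref{equ:imp}. For the second, apply Lemma \ref{lem:step} with $l=L$ up to $\lfloor s/2\rfloor$ times. While the codimension is below $J/2$, each step raises it by at least $\frac16\sqrt{L/p}$. Now use Lemma \ref{lem:slice}.
\end{proof}

\section{Atomic Sets Attaining the Bound}\label{sec:sharp}
For Example \ref{exa:kernel} one might expect that nearly $D$ measurements are always necessary. We now show that this is false for finite unions of curves.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $C$ with the following property. For every $k\ge3$ there are a semialgebraic $1$-parameter atomic set $\Wc\subset\R^d$ and a coordinate projection $\Ac:\R^d\to\R^m$ such that
$$k^2\le D(\Wc)\le d\le k^2+Ck,\qquad m\le Ck,$$
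and $\Ac$ has $\Wc$-$2$-SNSP.
\end{theorem}

The idea is to let atomic norm minimization carry out a computation, with one curve of atoms for each operation. The computation recovers $k^2$ moments in $O(k)$ operations. It writes $x^{a+kb}=x^a(x^k)^b$, as in the polynomial evaluation scheme of Paterson and Stockmeyer \cite{PS73}.

We work in $\R^d=(\R^2)^{N+1}\times\R^{k\times k}$. The factors $\R^2$ are the \emph{blocks} $0,\dots,N$. The other coordinates are called \emph{hidden} and are indexed by $(a,b)$ with $0\le a,b<k$. Put $e(\tau)=(\cos\tau,\sin\tau)$.

\begin{definition}
A \emph{triangular system} consists of semialgebraic maps $\Psi_0,\dots,\Psi_N:\R^2\to\R^d$, of class $C^2$ away from $0$, whose images span $\R^d$. We require that $\Psi_i(c\zeta)=c\Psi_i(\zeta)$ for all $c\in\R$, that block $i$ of $\Psi_i(\zeta)$ is $\zeta$, and that its earlier blocks vanish. We write $\psi_i(\tau)=\Psi_i(e(\tau))$.
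\end{definition}

Solving block by block, each $z\in\R^d$ can be written uniquely as $z=\sum_i\Psi_i(\zeta_i)+\eta$, with $\eta$ supported on the hidden coordinates. We call $z$ \emph{reducible} if $\eta=0$.

\begin{lemma}\label{lem:weights}
Consider a triangular system in which, for $i>N_0$, the only nonzero block of $\Psi_i$ is block $i$. For any $K>0$ there are $c>0$ and weights $\kappa_i$, with $\kappa_i\ge K$ for $i\le N_0$ and $\kappa_i=1$ for $i>N_0$, such that the atomic set
\begin{equation}\label{equ:W}
\Wc=\{\psi_i(\tau)/\kappa_i:0\le i\le N,\ \tau\in\R\}
\end{equation}
satisfies $\|v+h\|_\Wc\ge\|v\|_\Wc+c\|h\|_2$ for every reducible $v$ and every $h$ supported on the hidden coordinates.
\end{lemma}
\begin{proof}
Let $\tau_0,\dots,\tau_N$ be any angles and let $\xi\in\R^{k\times k}$ have Euclidean norm at most $c$. We construct $y=(y_0,\dots,y_N,\xi)$ such that
\begin{equation}\label{equ:cert}
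\langle y,\psi_i(\tau)\rangle\le\kappa_i\quad\text{for all $i$ and $\tau$, with equality at }\tau=\tau_i .
\end{equation}
We choose $\kappa_i$ and $y_i$ in decreasing order of $i$. Let $f(\tau)$ be the contribution of $y_{i+1},\dots,y_N,\xi$ to $\langle y,\psi_i(\tau)\rangle$. Define $y_i$ by
$$\langle y_i,e(\tau_i+x)\rangle=(\kappa_i-f(\tau_i))\cos x-f'(\tau_i)\sin x .$$
For $|x|\le\pi$ we then have
\begin{align*}
\langle y,\psi_i(\tau_i+x)\rangle&=\kappa_i\cos x+\int_0^x\sin(x-u)\,(f''+f)(\tau_i+u)\,du\\
&\le\kappa_i\cos x+\|f''+f\|_\infty(1-\cos x).
\end{align*}
So \eqref{equ:cert} holds for this $i$ if $\kappa_i\ge\|f''+f\|_\infty$. For $i>N_0$ the function $f$ depends only on $\xi$, and $\kappa_i=1$ works if $c$ is small. For $i\le N_0$, the vectors $y_{i+1},\dots,y_N$ are bounded uniformly in the angles and in $\xi$. Hence one sufficiently large $\kappa_i\ge K$ works for all of them, and $y_i$ is again uniformly bounded.

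Now write $v=\sum_ia_i\psi_i(\tau_i)$ with $a_i\ge0$, and for $h\ne0$ take $\xi=ch/\|h\|_2$. Since $\Wc=-\Wc$, \eqref{equ:cert} gives $y\in B^\circ$. Therefore
$$\|v+h\|_\Wc\ge\langle y,v+h\rangle=\sum_ia_i\kappa_i+c\|h\|_2\ge\|v\|_\Wc+c\|h\|_2. \qedhere$$
\end{proof}

Next we describe the computation. Let $\Rc$ be the family of measures $\rho=\sum_{i=1}^3c_i\delta_{\tau_i}$, with real $c_i$, such that $\rho(\cos)=\rho(\sin)=0$. The three points need not be distinct and are regarded as part of the data. Let $\phi$ be the remainder of $x^k$ on division by $\prod_{i=1}^3(x-\cos^2\tau_i)$. Let $L_1,\dots,L_{3k}$ be the Lagrange polynomials of the nodes $x_j=j/(3k)$, and put
$$\alpha_j=\rho\big(\cos\tau\,L_j(\cos^2\tau)\big).$$
For $0\le a,b<k$, the polynomial $x^a\phi(x)^b$ has degree less than $3k$ and agrees with $x^{a+kb}$ at each $\cos^2\tau_i$. Lagrange interpolation gives
\begin{equation}\label{equ:key}
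\rho\big((\cos\tau)^{2(a+kb)+1}\big)=\sum_{j=1}^{3k}\alpha_j\,x_j^a\,\phi(x_j)^b .
\end{equation}
By compactness there is $H>0$ with $|\phi(x_j)|\le H$ for all $j$ and all $\rho\in\Rc$.

A \emph{gate} is a function $\Phi(\alpha,\beta)=\alpha\,g(\beta/\alpha)$, with $\Phi(0,\beta)=0$, where $g$ is a compactly supported semialgebraic $C^2$ function. A \emph{network of size $N_0$} is a recursion
\begin{equation}\label{equ:net}
\zeta_i=\rho(f_i)+\sum_{1\le i'<i}b_{ii'}\,\Phi_{i'}(\zeta_{i'}),\qquad i=1,\dots,N_0 .
\end{equation}
Here the $\Phi_i$ are gates, $b_{ii'}\in\R^2$, and each $f_i$ is an $\R^2$-valued trigonometric polynomial with odd frequencies. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:net}
There are a network of size $N_0=O(k)$ and real numbers $\lambda_{ji}$ such that
$$\alpha_j\phi(x_j)=\sum_{i=1}^{N_0}\lambda_{ji}\Phi_i(\zeta_i)\qquad\text{for all }\rho\in\Rc,\ 1\le j\le3k .$$
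\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Take the network of Lemma \ref{lem:net} and put $N=N_0+3k$. For $0\le b<k$, let $\Theta_b$ be a gate with $g(y)=y^b$ on $[-H,H]$. We define three kinds of curves. Coordinates that are not mentioned are zero.
\begin{itemize}
\item The \emph{main curve} $\psi_0(\tau)$ has $e(\tau)$ in block $0$ and $f_i(\tau)$ in block $i$ for $1\le i\le N_0$. It has $(\cos\tau\,L_j(\cos^2\tau),0)$ in block $N_0+j$, and its hidden coordinates are $(\cos\tau)^{2(a+kb)+1}$.
\item For $1\le i\le N_0$, the \emph{gate curve} $\Psi_i(\zeta)$ has $\zeta$ in block $i$ and $-b_{i'i}\Phi_i(\zeta)$ in block $i'$ for $i<i'\le N_0$. It has $(0,-\lambda_{ji}\Phi_i(\zeta))$ in block $N_0+j$.
\item For $1\le j\le3k$, the \emph{output curve} $\Psi_{N_0+j}(\zeta)$ has $\zeta$ in block $N_0+j$, and its hidden coordinates are $x_j^a\Theta_b(\zeta)$.
\end{itemize}
The $j$th output curve is the image, under an injective linear map $\iota_j$, of
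$$\gamma(\tau)=\big(e(\tau),\Theta_0(e(\tau)),\dots,\Theta_{k-1}(e(\tau))\big)\in\R^{k+2}.$$
The coordinates of $\gamma$ are linearly independent, as one sees by looking first near $\tau=\pi/2$, where the gates vanish, and then near $\tau=0$. Since the nodes $x_j$ are distinct, the output curves span their own blocks and all hidden coordinates. It follows that we have a triangular system.

Let $\Wc$ be given by \eqref{equ:W}, with $K$ to be fixed below. The main curve is analytic and its $k^2$ hidden coordinates are linearly independent, so $D(\Wc)\ge k^2$. Let $\Ac$ keep all blocks and the hidden coordinates with $a\le2$. Then $m=2(N+1)+3k=O(k)$ and $d=k^2+O(k)$. It remains to prove \eqref{equ:snsp} when $v$ is a combination of two atoms. By Lemma \ref{lem:weights}, this holds whenever $v$ is reducible.

\emph{Two different curves.} Here $v$ is reducible by definition.

\emph{Both atoms on one gate curve.} Block $0$ of $v$ vanishes, so $\zeta_0=0$. The vector $v$ and all gate curves vanish in the hidden coordinates and in the first coordinate of every block $N_0+j$. Hence each $\zeta_{N_0+j}$ has first coordinate zero, and $\Theta_b(\zeta_{N_0+j})=0$. So $v$ is reducible.

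\emph{Both atoms on the main curve.} Let $v=c_1\psi_0(\tau_1)+c_2\psi_0(\tau_2)$, and write its block $0$ as $\zeta_0=-c_3e(\tau_3)$. Then $\rho=\sum_{i=1}^3c_i\delta_{\tau_i}$ belongs to $\Rc$, and $v-\Psi_0(\zeta_0)=\rho(\psi_0)$. The equations for the blocks $1,\dots,N_0$ are exactly \eqref{equ:net}. By Lemma \ref{lem:net}, the remaining blocks give $\zeta_{N_0+j}=(\alpha_j,\alpha_j\phi(x_j))$. So the output curves contribute the right side of \eqref{equ:key} to the hidden coordinate $(a,b)$. The left side is the same coordinate of $\rho(\psi_0)$. Hence $v$ is reducible.

\emph{Both atoms on the $j$th output curve.} Now $v=\iota_ju$ for some $u\in\R^{k+2}$. Let $\|\cdot\|_\gamma$ be the atomic norm of the curve $\gamma$. Choose $f$ in its dual unit ball with $\langle f,u\rangle=\|u\|_\gamma\ge\|v\|_\Wc$. Put $q(x)=1-(x-x_j)^2=q_0+q_1x+q_2x^2$, and define $y\in\R^d$ as follows. Its block $N_0+i$ is $q(x_i)$ times the first two entries of $f$. For $a\le2$, its hidden coordinate $(a,b)$ is $q_a$ times the entry of $f$ that belongs to $\Theta_b$. Its other coordinates vanish. Then $y\perp\Nc(\Ac)$, $\langle y,v\rangle=\|u\|_\gamma$, and
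$$\langle y,\psi_{N_0+i}(\tau)\rangle=q(x_i)\langle f,\gamma(\tau)\rangle .$$
This is at most $1$ for $i=j$ and at most $1-(3k)^{-2}$ for $i\ne j$. All such $y$ lie in a bounded set that does not depend on the weights. We fix $K$ so large that $\langle y,\psi_i(\tau)\rangle\le K/2$ for all of them and all $i\le N_0$.

Thus there is $\e>0$, independent of $v$, such that $y+y'\in B^\circ$ whenever $y'$ is orthogonal to $V_j=\iota_j\R^{k+2}$ and $\|y'\|_2\le\e$. Maximizing $\langle y+y',v+h\rangle$ over these $y'$ gives
$$\|v+h\|_\Wc\ge\|v\|_\Wc+\e\operatorname{dist}(h,V_j)\qquad\text{for all }h\in\Nc(\Ac).$$
The map $\Ac$ is injective on $V_j$, because it keeps block $N_0+j$ and the hidden coordinates with $a=0$. So the distance is at least a positive constant times $\|h\|_2$, and \eqref{equ:snsp} follows.
\end{proof}

\begin{remark}
Theorem \ref{thm:sharp} proves sharpness only for $s=2$ and $p=1$, and it uses a union of curves. We do not know whether the dependence on $s$ in Theorem \ref{thm:main} or the exponent in Theorem \ref{thm:multi} for $p\ge2$ is optimal. We also do not know whether a single analytic curve can attain $O(\sqrt d)$.
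\end{remark}

\section{Recovering Signals Sparse in Fourier Atoms}\label{sec:fourier}
For the atoms of Example \ref{exa:fourier}, translation invariance gives the exact answer for every frequency set.

\begin{theorem}\label{thm:fourier}
Let $\Lambda=-\Lambda\subset\Z^p$ be finite and nonempty. A linear map has $\Wc_\Lambda$-$2$-NSP if and only if it is injective.
\end{theorem}

We use the interpolation formula of M. Riesz \cite[Chapter X]{Z}. For a trigonometric polynomial $T$ of degree at most $n$,
\begin{equation}\label{equ:riesz}
T'(0)=\sum_{j=0}^{2n-1}\frac{(-1)^jT(\tau_j)}{4n\sin^2(\tau_j/2)},\qquad\tau_j=\frac{(2j+1)\pi}{2n}.
\end{equation}
This formula underlies Bernstein's inequality, whose connection with resolution limits appears in \cite{T15}.

\begin{proof}
Injective maps have the property trivially, and the case $\Lambda=\{0\}$ is clear. Otherwise choose $u\in\Z^p$ such that the integers $\langle\lambda,u\rangle$, $\lambda\in\Lambda$, are distinct. Let $n=\langle\lambda_0,u\rangle\ge1$ be the largest of them. Identify $\R^d$ with the dual of the space $Y$ of real trigonometric polynomials with frequencies in $\Lambda$, so that $w(t)$ is evaluation at $t$. Restriction to the line $\tau\mapsto\tau u$ embeds $Y$ in the trigonometric polynomials of degree at most $n$.

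On the latter space, the evaluations at $\tau_0,\dots,\tau_{2n-1}$ form a basis of the functionals that annihilate $\cos n\tau$. This has two consequences. First, the atoms $w(\tau_ju)$ span the hyperplane of $\R^d$ that annihilates $\cos\langle\lambda_0,\cdot\rangle$. Second, for $\delta>0$ we can write
$$v:=w(\delta u)-w(-\delta u)=\sum_ja_j(\delta)\,(-1)^jw(\tau_ju),$$
where $a_j(\delta)/(2\delta)\to1/(4n\sin^2(\tau_j/2))$ as $\delta\to0$, by \eqref{equ:riesz}. Fix $\delta$ so small that all $a_j(\delta)$ are positive. The function $\sin\langle\lambda_0,\cdot\rangle$ belongs to $B^\circ$ and takes the value $\sum_ja_j(\delta)$ on $v$. So the decomposition is optimal. By Lemma \ref{lem:opt}(b), a map $\Ac$ with $\Wc_\Lambda$-$2$-NSP is injective on that hyperplane.

Translating all atoms, we see that $\Ac$ is injective on the hyperplane annihilating $\cos(\langle\lambda_0,\cdot\rangle-\theta)$, for every $\theta\in\R$. Each $z\in\R^d$ lies in one of these hyperplanes, because its value on this function is continuous in $\theta$ and changes sign when $\theta$ increases by $\pi$. Hence $\Nc(\Ac)=\{0\}$.
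\end{proof}

\section{Appendix}
We use the following standard facts about the o-minimal structure $\R_{\mathrm{an}}$; see \cite{vdD,vdDM94,vdDM96}. Its bounded definable sets are exactly the bounded subanalytic subsets of Euclidean spaces. Semialgebraic maps and restrictions of analytic maps to compact cubes are definable. Closures and images of definable sets under definable maps are definable and have no larger dimension. A definable family of nonempty sets has a definable selection. Finally, the domain of a definable map has a finite cylindrical decomposition into cells on which the map is analytic. Cells are connected, and their nonempty fibers over the initial coordinates are again cells.

\begin{lemma}\label{lem:cell}
Under the hypotheses of Theorem \ref{thm:web}, the $a_j$ and $\omega_j$ in \eqref{equ:rel} can be chosen analytic on a nonempty connected open set $\Omega\subset B\times B$, such that every nonempty fiber $\Omega_t$ is connected and has $t$ in its closure.
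\end{lemma}
\begin{proof}
We may take $B$ compact. The solutions of \eqref{equ:rel} form a definable family over $B\times B$. Choose a definable selection and a cylindrical decomposition, with the $t$ variables first, on whose cells the selection is analytic.

Let $B'\subset B$ be an open cell of the induced decomposition in the $t$ variables. For $t\in B'$, the fibers of the open cells above $B'$ have dense union in $B$. So $t$ lies in the closure of one of these finitely many fibers. This covers $B'$ by finitely many definable sets, one for each open cell above $B'$, and one of these sets contains an open ball. Let $\Omega$ be the part of the corresponding cell above that ball. It is open, and it is connected because its base and its fibers are.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:net}]
Call $\rho(f)$ an \emph{input} if $f$ is a real trigonometric polynomial with odd frequencies. Each $\alpha_j$ is an input.

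We first express $\phi$ through inputs. Put $z_i=e^{2\ii\tau_i}$ and $M_n=\rho(e^{\ii(2n+3)\tau})$. The sequence $M_n$ satisfies the linear recurrence with characteristic roots $z_1,z_2,z_3$, and $M_{-2}=M_{-1}=0$. Hence
$$M_n=M_0\,h_n(z_1,z_2,z_3)\qquad(n\ge0),$$
where $h_n$ is the complete homogeneous symmetric polynomial. In particular, every input satisfies
\begin{equation}\label{equ:dom}
|\rho(f)|\le C_f|M_0|\qquad\text{for all }\rho\in\Rc .
\end{equation}
Since $\cos^2\tau_i=(2+z_i+z_i^{-1})/4$, the coefficients of the cubic $\prod_i(x-\cos^2\tau_i)$ are symmetric Laurent polynomials in the $z_i$. Also $(z_1z_2z_3)^{-1}=\overline{z_1z_2z_3}$. So these coefficients are fixed polynomials in the real and imaginary parts of $h_1,h_2,h_3$, and $h_n=M_n\overline{M_0}/|M_0|^2$ when $M_0\ne0$. From the cubic one obtains the three coefficients of $\phi$ with at most $3k$ multiplications, by repeatedly multiplying by $x$ and reducing.

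Now we carry this out with gates. Let $\ell_1=\operatorname{Re}M_0$ and $\ell_2=\operatorname{Im}M_0$, and fix $\nu\in\{1,2\}$. Call a bounded function $u$ on $\{\rho\in\Rc:\ell_\nu\ne0\}$ \emph{computed} if $\ell_\nu u$, extended by zero to $\Rc$, is a linear combination of $\ell_\nu$ and the outputs of the gates built so far. Constants and linear combinations of computed functions are computed. We have two further operations.
\begin{enumerate}[(i)]
\item If $u$ is computed and $g$ is semialgebraic and $C^2$, then one gate with argument $(\ell_\nu,\ell_\nu u)$ computes $g(u)$, after $g$ is cut off outside the range of $u$. Since $4uu'=(u+u')^2-(u-u')^2$, a product costs two gates.
\item For an input $\ell$, one gate with argument $(\ell_\nu,\ell)$ computes a function that equals $\ell/\ell_\nu$ on
$$\Rc_\nu=\{\rho\in\Rc:\ell_\nu\ne0,\ |\ell_{3-\nu}|\le2|\ell_\nu|\}.$$
Indeed, this ratio is bounded on $\Rc_\nu$ by \eqref{equ:dom}, and we take $g$ to be the identity on its range.
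\end{enumerate}
Apply (ii) to the real and imaginary parts of $M_0,\dots,M_3$ and to all $\alpha_j$. The only division needed is by $|M_0|^2/\ell_\nu^2=1+(\ell_{3-\nu}/\ell_\nu)^2$, which is covered by (i). So $O(k)$ gates in total compute functions $u_{\nu,1},\dots,u_{\nu,3k}$ with
$$\ell_\nu u_{\nu,j}=\alpha_j\phi(x_j)\quad\text{on }\Rc_\nu .$$

It remains to combine the two values of $\nu$. Let $\chi_1$ be a semialgebraic $C^2$ function that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-2,2)$. The function $\chi_2(x)=1-\chi_1(1/x)$, with $\chi_2(0)=1$, has the same properties. With $O(k)$ further gates we compute the products $\chi_\nu(\ell_{3-\nu}/\ell_\nu)\,u_{\nu,j}$. Then
$$\sum_{\nu=1}^2\ell_\nu\,\chi_\nu(\ell_{3-\nu}/\ell_\nu)\,u_{\nu,j}=\alpha_j\phi(x_j),$$
where a term with $\ell_\nu=0$ is read as zero. If $M_0\ne0$, this holds because the two cutoffs sum to one and the $\nu$th cutoff vanishes outside $\Rc_\nu$. If $M_0=0$, both sides vanish by \eqref{equ:dom}. Each term on the left comes from a product, so it is a linear combination of gate outputs.
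\end{proof}

\end{document}
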